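# The Knapsack Problem for Perishable Items: An Efficient Approximation Scheme and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract** The knapsack problem for perishable items asks which products should occupy a limited promotion space in each period, when every product has its own volume, margin, deadline and sale probabilities. For independent time-homogeneous Bernoulli demands, finite deadlines and nonnegative salvage values, we construct a randomized policy that earns at least $1-\varepsilon$ times the expected revenue of the optimal adaptive policy and never exceeds the capacity. Its running time is a function of $\varepsilon$ times a fixed polynomial in the input length and the longest deadline. The number of products, their volumes and their stocks are unrestricted. If stocks are bounded, and the probability that an unpromoted product never sells is bounded away from zero, the guarantee also holds for the gain over never promoting. The proof splits the horizon into blocks and compresses each block to a number of products that does not depend on the size of the instance. We also show that the exact problem, with deadlines written in unary, is PSPACE-complete.

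**Keywords** resource allocation · knapsack problem · restless bandits · perishability · approximation scheme · stochastic scheduling

## 1 Introduction

The knapsack problem (Dantzig, 1957) is hard to solve exactly and easy to approximate. Much less is known when the knapsack is refilled in every period and the items competing for it evolve at random. This happens when a shop allocates display space to products with expiry dates, or when a data center allocates servers to jobs with uncertain durations and individual deadlines.

Jacko (2016) introduced the *knapsack problem for perishable items* (KPPI) as a model of such situations. He proposed the index-knapsack heuristic and found it nearly optimal in experiments with up to eight items. He left provable bounds for the heuristic open, and named product inventories as a further challenge. His complexity theorem concerns a generalization with arbitrary transition matrices, so the complexity of the perishable model also remained open.

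This paper answers the question behind that work: can a tractable policy be guaranteed to be nearly optimal? For finite deadlines and nonnegative salvage values, we give a policy that loses at most an $\varepsilon$ fraction of the optimal revenue. Its running time is polynomial in the input length and the horizon, with an exponent that does not depend on $\varepsilon$. It allows arbitrary stocks, and it needs no extra capacity and no asymptotic regime. The policy is not the index-knapsack heuristic, and its dependence on $\varepsilon$ is far too large for practical use.

Two features make the problem difficult. Volumes cannot be rounded, because an arbitrarily small change may destroy a packing. Randomness cannot be averaged out, because a few valuable products may determine the whole schedule. We therefore keep a bounded number of products as individuals and replace the others by a bounded number of simulated *surrogates*. The main step shows that a group of real products can follow any adaptive promotion of its surrogates, with little loss and without using more space in any period.

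Section 2 states the model and the approximation theorem. Section 3 gives the hardness theorem and discusses earlier work. Section 4 decomposes the horizon, Section 5 compresses each part, and Section 6 assembles the policy. The longer proofs are in the appendices.

## 2 Knapsack Problem for Perishable Items

### 2.1 Model

Product $i\in\mathcal I$ has a stock of $k_i\ge1$ units, a fixed volume $0<W_i\le W$ and a finite deadline $T_i\ge1$. At the start of each period $s=0,1,\dots$ the retailer sees the stocks and promotes a *feasible* set of products, meaning one of total volume at most $W$. We write $w_i:=W_i/W$ and $T:=\max_iT_i$.

In a period $s<T_i$, a product in stock sells one unit with probability $1-p_i$ if promoted and $1-q_i$ otherwise, where $0\le p_i\le q_i\le1$. These trials are independent. A sale earns $\beta^sR_i$, and each unit left at the deadline earns $\beta^{T_i}\alpha_iR_i$. Here $R_i>0$, $\alpha_i\le1$ and $0\le\beta\le1$.

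The model of Jacko (2016) has $k_i=1$. Index heuristics for perishable inventories were studied by Graczová and Jacko (2014).

All data are rational. Let $L$ be the input length, with deadlines in unary and all other numbers in binary. The running time of a policy is the expected time spent on preprocessing and on all its decisions.

### 2.2 Performance Guarantee

Let $D^\pi$ be the expected revenue of a non-anticipative, possibly randomized, policy $\pi$. Let $D^{\rm MAX}$ be its maximum, and let $D^{\rm MIN}$ be the expected revenue of never promoting. If nothing is sold, the revenue is $D^0:=\sum_ik_i\beta^{T_i}\alpha_iR_i$.

**Theorem 1 (Approximation Scheme)** *There are an absolute constant $c$ and computable functions $f_1,f_2$ such that the following holds for every rational $\varepsilon\in(0,1)$.*

*(i) For every instance, one can construct and run in time $f_1(\varepsilon)L^c$ a policy $\pi$ with*
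$$D^\pi-D^0\ge(1-\varepsilon)(D^{\rm MAX}-D^0).$$
*In particular, $D^\pi\ge(1-\varepsilon)D^{\rm MAX}$ if all $\alpha_i\ge0$.*

*(ii) If $k_i\le k$ and $q_i^{T_i}\ge\theta>0$ for all $i$, one can construct and run in time $f_2(\varepsilon,k,\theta)L^c$ a policy $\pi$ with*
$$D^\pi-D^{\rm MIN}\ge(1-\varepsilon)(D^{\rm MAX}-D^{\rm MIN}).$$

Part (ii) bounds the *adjusted relative suboptimality gap* of Jacko (2016). All instances in his experiments satisfy its assumption with $k=1$ and $\theta=1/8$.

## 3 Special Cases

General restless bandits are PSPACE-hard (Papadimitriou and Tsitsiklis, 1999), and Jacko (2008) suggested that the perishable model is too. Appendix A proves this already for the assortment case, in which unpromoted products cannot sell.

**Theorem 2 (Exact Solution)** *With deadlines in unary, deciding whether $D^{\rm MAX}$ exceeds a given rational number is PSPACE-complete. This holds even if $\beta=1$ and $k_i=1$, $\alpha_i=0$, $0<p_i<q_i=1$ for all $i$.*

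### 3.1 Multiple Knapsack Problem

Take $k_i=q_i=\beta=1$, $p_i=\alpha_i=0$ and a common deadline. The KPPI then becomes the multiple knapsack problem with identical knapsacks. Chekuri and Khanna (2005) gave a polynomial-time approximation scheme for multiple knapsack, and Jansen (2009) made its exponent independent of $\varepsilon$. For identical knapsacks, Theorem 1 extends that form of guarantee to adaptive stochastic control.

The function $f_1$ cannot be polynomial in $1/\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. To see this, encode a Partition instance with $n$ items, unit revenues and two periods. A policy earning at least $n-1/2$ in expectation finds a partition with probability at least $1/2$.

### 3.2 Stochastic Scheduling and Restless Bandits

With $k_i=q_i=\beta=1$ and $\alpha_i=0$, the products are preemptible jobs with geometric processing times. Job $i$ needs $W_i$ of the $W$ servers, and the objective is the expected weight of jobs completed on time. Pinedo (1983) solved the single-machine exponential case with a common due date. Chan and Farias (2009) proved a factor $1/2$ for myopic policies in stochastic depletion problems, which include this job model. To our knowledge, no approximation scheme was known for individual deadlines, even on one machine.

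The closest stochastic approximation scheme is that of Segev (2022) for the impatient-customer model of Cygan et al (2013). It takes quasi-polynomial time and treats one server with unit service times. Xu et al (2024) obtain constant factors with random nonpreemptive service. These models are incomparable with ours, since a departing customer earns nothing whereas an unpromoted sale earns revenue.

Results based on the relaxation of Whittle (1988), such as that of Weber and Weiss (1990), let the population and the capacity grow together. We use a relaxation only to estimate the optimum within a constant factor.

Several of our tools are borrowed. Shifting is due to Hochbaum and Maass (1985), and grouping by rank to Fernandez de la Vega and Lueker (1981). Segev (2022) uses couplings to round probabilities, and Hong et al (2023) let real arms follow simulated ones. The new element is the compression of a heterogeneous population, uniformly over adaptive policies and under an exact knapsack constraint.

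## 4 Relaxation and Decomposition

### 4.1 Gain of a Promotion

Attach two independent coins to every product and period. An *ordinary customer* appears with probability $1-q_i$. An *extra customer* appears with probability $h_i:=1-p_i/q_i$, where $h_i:=0$ if $q_i=0$. One unit is demanded if the ordinary customer appears, or if the product is promoted and the extra customer appears.

We let this process continue past the deadlines. We also allow policies to see all past coins and to promote sold-out or expired products. Such a policy is implemented in the original model by omitting void promotions and sampling the unobserved coins conditionally on the observed sales.

Let $S_i(t)$ be the number of units sold in periods $0,\dots,t$. Put
$$\rho_i(t):=\begin{cases}R_i\beta^t(1-\beta),&t<T_i-1,\\R_i\beta^t(1-\alpha_i\beta),&t=T_i-1,\\0,&t\ge T_i.\end{cases}$$
For $s<T_i$ we have $\sum_{t\ge s}\rho_i(t)=\beta^sR_i-\beta^{T_i}\alpha_iR_i$, so
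$$D^\pi-D^0=\mathbb E\sum_i\sum_t\rho_i(t)S_i(t).\tag1$$
From now on we take (1) as the objective and allow any $\rho_i(t)\ge0$ that vanish for $t\ge T$. We call $t$ a *date*.

The *gain* $G(\pi)$ is the excess of (1) over its value under no promotion. Let $\mathcal A(s)$ be the promoted set and $x_i(s)$ the stock at the start of period $s$. Then
$$G(\pi)=\mathbb E\sum_s\sum_{i\in\mathcal A(s)}g_i(s,x_i(s)),\tag2$$
where the *rates* are
$$g_i(s,x):=h_iq_i\sum_{t\ge s}\rho_i(t)\,\mathbb P\{\mathrm{Bin}(t-s,1-q_i)<x\}.$$
To verify (2), compare stopping all promotion just before period $s$ with stopping just after it. A promotion in period $s$ creates an additional demand with probability $h_iq_i$. That demand raises $S_i(t)$ exactly when fewer than $x_i(s)$ ordinary customers appear in periods $s+1,\dots,t$. Summing over $s$ gives (2).

The rates are nondecreasing in $x$, vanish at $x=0$, and satisfy
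$$g_i(s,x)\ge q_i^{s'-s}g_i(s',x)\qquad(s\le s').\tag3$$

### 4.2 Reduction to Bounded Stocks

**Assumption 1** *All $k_i\le k$, and $\rho_i(t)=0$ whenever $q_i^{t+1}<\theta$, where $0<\theta\le1$.*

**Theorem 3** *Under Assumption 1, a policy with at least $1-\varepsilon$ times the optimal gain can be constructed and run in time $f(\varepsilon,k,\theta)$ times a fixed polynomial in the input length and $T$, for a computable $f$.*

This is proved in Section 6. To deduce Theorem 1 we need an estimate that is uniform over adaptive policies.

**Lemma 1** *Let $C$ be a finite sum of adapted Bernoulli variables, and let $A$ be the sum of their conditional means given the past. For every integer $k\ge1$,*
$$|\mathbb E\min(k,C)-\mathbb E\min(k,A)|\le2k^{-1/2}\,\mathbb E\min(k,A).$$

*Proof* Thin the variables so that the running sum of conditional means stops on reaching $k$. This gives a count $C'\le C$ whose conditional means sum to $A'=\min(k,A)$. We have $C'=C$ if $A<k$. Also $\mathbb EC'=\mathbb EA'$ and $\mathbb E(C'-A')^2\le\mathbb EA'$.

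If $A<k$ and $C\le k$, then $\min(k,C)=C'$. Otherwise $C'+A'\ge k$, and $\min(k,C)$ lies between $C'$ and $A'$. Since $|u|\le(u^2+k)/(2\sqrt k)$ for all $u$, in both cases
$$|\min(k,C)-C'|\le\frac{(C'-A')^2+C'+A'}{2\sqrt k}.$$
Take expectations. □

*Proof of Theorem 1* Part (ii) is a case of Theorem 3. For (i), put $k=\lceil256/\varepsilon^2\rceil$ and $\theta=(\varepsilon/2)^{2k}$.

Replace each product having $k_i>k$ by one with stock $k$. Multiply its $1-p_i$ and $1-q_i$ by $k/k_i$, and its $\rho_i$ by $k_i/k$. A policy for either instance can be run on the other by simulating the replaced products independently and copying the promotions. Let $A_i(t)$ be the sum of the demand probabilities up to $t$. The quantity $\rho_i(t)\min(k_i,A_i(t))$ is then the same in both instances on every sample path. By Lemma 1, a transfer in either direction retains a fraction $1-4/\sqrt k\ge1-\varepsilon/4$ of (1).

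In the new instance, consider a pair $(i,t)$ with $q_i^{t+1}<\theta$. At most $k'=\min(k_i,t+1)$ units can be sold by date $t$. Divide periods $0,\dots,t$ into $k'$ intervals of length at least $(t+1)/(2k)$. Each contains an ordinary customer with probability at least $1-\varepsilon/2$. Hence every policy earns at least $1-\varepsilon/2$ times the largest possible value of this term of (1).

Delete these terms and apply Theorem 3, with accuracy $\varepsilon/2$, to the others. The overall factor is at least $(1-\varepsilon/4)^2(1-\varepsilon/2)\ge1-\varepsilon$. □

### 4.3 Decomposition

Assumption 1 is in force from now on. Let $m$ be a large multiple of 4. For $j\ge0$, *band* $j$ consists of the dates with $m^j\le t+1<m^{j+1}$. Choose $r$ uniformly from $\{0,\dots,m-1\}$ and delete the bands with $j\equiv r\pmod m$.

A *block* is a maximal run of remaining bands. It has the form
$$\{t:\tau\le t+1<H\},\qquad H/\tau\le m^m,$$
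where $\tau$ and $H$ are powers of $m$. Its *subproblem* has periods $0,\dots,H-1$ and keeps $\rho$ only on the dates of the block. A policy for the subproblem is *admissible* if it does not promote before period $\lfloor\tau/m\rfloor$. Admissible policies for different blocks promote in disjoint periods.

**Lemma 2** *Suppose every block has an admissible policy with at least $1-\delta$ times the optimal gain of its subproblem, where the optimum is over all policies. Then their concatenation has at least $(1-\delta)(1-1/m)$ times the optimal gain of the whole problem.*

*Proof* The gain is a sum of nonnegative contributions of dates, and each date is kept with probability $1-1/m$. So the subproblem optima sum, in expectation, to at least $1-1/m$ times the optimum.

Run each block policy on the stocks that the true coins would produce under its own promotions alone. Further promotions can only increase $S_i(t)$. The dates of each block therefore contribute at least the gain of its policy. □

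### 4.4 Relaxation

Fix a block, and let OPT be the optimal gain of its subproblem. Define the *weight* $g_i:=g_i(0,k_i)$. By (3), products of weight zero have zero rates, and we discard them. The others have $h_i>0$ and
$$q_i^\tau\ge\theta,\qquad g_i(s,x)\le q_i^{-H}g_i\le\theta^{-m^m}g_i.\tag4$$
Since $\rho$ vanishes before date $\tau-1$,
$$g_i(s,x)\text{ is nondecreasing in }s\text{ for }0\le s\le\tau-1.\tag5$$
Consider the fractional knapsack problem
$$U:=\max\Big\{\sum_ig_in_i:\ \sum_iw_in_i\le H,\quad0\le n_i\le\min(H,1/h_i)\Big\}.\tag6$$

**Lemma 3** *(i) Under any policy, given any history and current decision, the expected total weight of current and future promotions of products in stock is at most $kU$.*

*(ii) $\mathrm{OPT}\ge\theta U/(4m^m)$.*

*Proof* (i) Let $n_i$ be the conditional expected number of these promotions of $i$. Each sells a unit with probability at least $h_i$, so $h_in_i\le k$. Thus $(n_i/k)_i$ is feasible in (6).

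(ii) Let $(n_i)_i$ solve (6). For every nonnegative objective, some feasible set attains half the fractional optimum of a single knapsack. By linear separation, there is a distribution over feasible sets with marginals $n_i/(2H)$ (cf. Carr and Vempala, 2002). Sample from it independently in each period $s<\tau$.

Product $i$ has full stock at such a time with probability at least $q_i^s(1-h_in_i/(2H))^s\ge\theta/2$. Its rate is then at least $g_i$ by (5). So the gain is at least $\tau\theta U/(4H)$. □

We skip blocks with no products left, and otherwise scale $\rho$ so that $U=H$.

## 5 Compression of a Block

After $m$ we will choose a small rational $\eta\in(0,1/4)$, and then a large integer $K$. Put
$$\gamma:=K^{-8},\qquad\Gamma:=3km^{m+2},\qquad\ell:=2\lfloor\tau/m\rfloor,$$
and assume $\gamma\Gamma\le1$. Constants in $O(\cdot)$ may depend on $k,\theta,m,\eta$, but not on $K$ or the instance.

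### 5.1 Dense Products

The *density* of product $i$ is $g_i/w_i$. The product is *fast* if $h_i>1/(\gamma H)$, and *regular* otherwise. It is *dense* if it is fast and its density exceeds $\Gamma$. If $\tau=1$, then $H\le\Gamma\le1/\gamma$ and there are no fast products.

**Lemma 4** *Using only periods $\ell/2\le s<\ell$, one can obtain from the dense products at least $1-1/m$ times the largest gain that any policy obtains from them.*

*Proof* The dense products satisfy $\sum_iw_i/h_i\le H/\Gamma$, since otherwise (6) would exceed $H$.

Call a dense product unfinished until $k_i$ extra customers have appeared during its promotions. In each period, promote all unfinished products if they fit. Otherwise pack them by decreasing volume, which fills at least half the knapsack.

Suppose this rule ran indefinitely. The expected number of periods of the second kind would be at most $2\sum_iw_ik_i/h_i\le2kH/\Gamma$. In every other period all unfinished products are promoted. So the expected time to finish product $i$ is at most
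$$2kH/\Gamma+k\gamma H\le3kH/\Gamma\le\tau/m^2.$$
By Markov's inequality, it finishes within $\tau/m$ periods with probability at least $1-1/m$. This event is independent of the ordinary customers. On it, the product is sold out by date $\tau-1$, so its contribution to the gain is as large as possible. □

### 5.2 Rounding

Remove the dense products, and let $\mathrm{OPT}_1$ be the optimal gain from the others. From here on, an instance is specified by volumes, stocks, coin probabilities and rates, and its objective is (2).

Divide time into *epochs* of $\max(\ell,1)$ consecutive periods. The *rounded instance* forbids promotion before period $\ell$ and is defined as follows.

(i) The *profile* $\varphi_i(s,x)$ is zero for $s<\ell$. Otherwise it is the minimum of $g_i(\cdot,x)/g_i$ over the epoch of $s$, rounded down to a multiple of $\eta$.

(ii) If $g_i\ge\gamma$, the product is *coarse*, and $g_i$ is rounded down to the form $\gamma(1+\eta)^j$. Otherwise the product is *fine* and keeps its weight.

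(iii) The probability $q_i$ is rounded down to a power of $1-\eta/H$.

(iv) For a regular product, $h_i$ is rounded up to the form $\min\{1,(1+\eta)^j\eta/H\}$ with $j\ge0$. The product is still called regular.

(v) The new rate is the rounded weight times $\varphi_i(s,x)$.

**Lemma 5** *Every policy for the rounded instance can be imitated on the original products, in the same periods, with at least the same gain. The optimal gain of the rounded instance is at least*
$$(1-4\eta)\,\theta^{6/m}(1-4/m)\,\mathrm{OPT}_1-\eta kH.$$

The proof is in Appendix B. We now write $g_i,q_i,h_i$ for the rounded values. Lemma 3(i) remains valid, because no weight increased and no $h_i$ decreased. By (4), the profiles and $q_i^{-H}$ are $O(1)$.

Two products belong to the same *class* if

- they have the same $k_i$, $q_i$ and $\varphi_i$;
- both are fast, or both are regular with the same $h_i$;
- both are fine, or both are coarse with the same $g_i$.

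There are $O(1)$ epochs, and hence $O(1)$ triples $(k_i,q_i,\varphi_i)$. Every weight is at most $1/\gamma$. For regular products this follows from (6), and for fast ones from $g_i\le\Gamma w_i$. Regular products have $\eta\le h_iH\le2/\gamma$. So there are $O(\log^2K)$ classes.

Define the *mass* of a product as
$$a_i:=\frac{g_i}{h_iH}.$$
Mass lets us compare fast products whose values of $h_i$ are very different. Fine products and fast products have mass $O(\gamma)$. Coarse regular products have mass at least $\gamma^2/2$. Moreover,
$$\sum_{i\in\mathcal A}a_i\le1/\eta\quad\text{for every feasible set }\mathcal A.\tag7$$
Indeed, (6) gives $\sum_{i\in\mathcal A}g_i\min(H,1/h_i)\le H$, and $1/h_i\le H/\eta$.

### 5.3 Substitution

Suppose a policy promotes simulated products from one class with total weight $z$. We call this a *request*. Suppose we have a *pool* of products from the same class, each with density at least that of every requested product.

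To *serve* the request, promote pool members one at a time, stopping when the next would take their total weight above $z$. Let $y\le z$ be the weight promoted. By the density condition, these products use no more volume than the request.

Either $y\ge z-\gamma$, or the whole pool is promoted and $y<z$. This is because fine weights are at most $\gamma$ and the weights in a coarse class are equal. In the second case the pool is *exhausted*.

List each class by decreasing density. Cut the list into consecutive *chunks*, closing a chunk as soon as its mass reaches $K$. Retain the first $K$ chunks, or the whole class if fewer than $K$ chunks are completed. By (7), each class retains mass $O(K^2)$.

**Lemma 6 (Truncation)** *Deleting the other products lowers the optimal gain by $O(HK^{-1/2}\log^2K)$.*

The proof is in Appendix C.

### 5.4 Surrogates

Consider a class that is fine or fast. Cut its retained list into consecutive groups $\mathcal P_1,\dots,\mathcal P_J$, closing a group as soon as its mass reaches $1/K$. Discard the incomplete remainder. Then $J=O(K^3)$.

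For each $\mathcal P_j$ form a group $\mathcal Q_j$ of identical *surrogates*, with

- the stock, profile and $q$ of the class;
- the weight of the class if it is coarse, and weight $\gamma$ if it is fine;
- the $h$ of the class if it is regular, and $h=1/(\gamma H)$ if it is fast;
- the smallest density in $\mathcal P_j$, which determines their volume.

Take just enough surrogates to reach mass $1/K$. A surrogate whose volume exceeds the capacity is never promoted. Each surrogate has mass between $\gamma^2/2$ and $O(\gamma)$. Thus every group $\mathcal P_j$ or $\mathcal Q_j$ has mass $1/K+O(\gamma)$.

Take two such groups from one class, a *leader* and a *follower*, with independent coins. Suppose every density in the follower is at least every density in the leader. The follower *tracks* the leader by the following rule. In each period and for each $x\ge1$, the promoted leader members with stock $x$ form a request, which is served from the follower members with stock $x$.

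**Lemma 7 (Tracking)** *Let the leader be controlled by any policy that promotes feasible sets. The follower uses no more volume than the leader in any period, and its expected gain is at least that of the leader minus $O(\sqrt\gamma H)$.*

The proof is in Appendix D. It rests on a self-correcting effect: a follower that misses promotions keeps more stock, and so is better able to serve later requests.

The *kernel* consists of the retained coarse regular products and all surrogates. As before, promotion is forbidden before period $\ell$.

**Proposition 1** *The kernel has $O(K^{18}\log^2K)$ products. An optimal kernel policy yields a policy for the rounded instance whose gain is within $O(HK^{-1/2}\log^2K)$ of the optimum.*

*Proof* Each class contributes mass $O(K^2)$, in pieces of mass at least $\gamma^2/2$. This gives the size bound.

Run an optimal policy of the truncated instance, simulating its fine and fast products. In the kernel, promote the coarse regular products as that policy does, and let $\mathcal Q_j$ track $\mathcal P_{j+1}$ for $j<J$. The resulting policy is feasible.

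A product contributes at most $O(g_ik/h_i)=O(Ha_i)$ to any expected gain. Ignoring $\mathcal P_1$ and the remainder therefore costs $O(H/K)$ per class. Tracking costs $O(K^3\sqrt\gamma H)=O(H/K)$ per class. So the kernel optimum is at least the truncated optimum minus $O(HK^{-1}\log^2K)$.

Conversely, run an optimal kernel policy with simulated surrogates, and let each $\mathcal P_j$ track $\mathcal Q_j$. This is feasible and again costs $O(H/K)$ per class. Lemma 6 completes the proof. □

## 6 Kernel Policy

The policy draws the shift $r$ and performs the following steps for each block with $\tau\le T$.

(i) Solve (6), normalize, and set the dense products aside.

(ii) Round and truncate the other products, and form the kernel.

(iii) Solve the kernel exactly by backward recursion.

(iv) In periods $\ell/2\le s<\ell$, promote the dense products as in Lemma 4.

(v) In periods $\ell\le s<H$, run the kernel policy and transfer its decisions to the real products by Proposition 1 and Lemma 5.

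*Proof of Theorem 3* Each block policy is feasible and admissible. OPT is at most $\mathrm{OPT}_1$ plus the largest gain from the dense products. By Lemmas 4 and 5 and Proposition 1, the block policy gains at least
$$(1-4\eta)\,\theta^{6/m}(1-4/m)\,\mathrm{OPT}-\eta kH-O(HK^{-1/2}\log^2K).$$
Lemma 3 gives $H\le4m^m\,\mathrm{OPT}/\theta$.

First choose $m$ so that $\theta^{6/m}(1-4/m)\ge1-\varepsilon/4$. Next choose $\eta$ so that $4\eta+4\eta km^m/\theta\le\varepsilon/4$. Finally choose $K$ so that the last term is at most $\varepsilon\,\mathrm{OPT}/4$. These choices are computable from $\varepsilon,k,\theta$. Lemma 2 gives the factor $(1-3\varepsilon/4)(1-1/m)\ge1-\varepsilon$.

There are at most $1+\log_2T$ blocks, each with $H\le m^mT$. The numbers of kernel states and actions per period depend only on $\varepsilon,k,\theta$. All other steps are sorting, rational arithmetic and simulation. The numbers involved have length bounded by a function of $\varepsilon,k,\theta$ times a fixed polynomial in the input length and $T$. This gives the time bound. □

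## 7 Conclusion

With finite deadlines and nonnegative salvage values, the KPPI is PSPACE-hard to solve exactly, yet its optimal revenue can be approached to any fixed accuracy in time polynomial in the input and the horizon. At that accuracy, each time scale needs a dynamic program over only a bounded number of competitors.

Three questions remain. We do not know whether the dependence on $k$ and $\theta$ can be removed from Theorem 1(ii). Our kernels are enormous, and kernels of size polynomial in $1/\varepsilon$ would be a step toward a practical method. Finally, our arguments use time-homogeneous independent demands, and do not cover substitution between products or new stock arrivals.

## References

Carr R, Vempala S (2002) Randomized metarounding. Random Structures & Algorithms 20(3):343–352

Chan CW, Farias VF (2009) Stochastic depletion problems: Effective myopic policies for a class of dynamic optimization problems. Mathematics of Operations Research 34(2):333–350

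Chekuri C, Khanna S (2005) A polynomial time approximation scheme for the multiple knapsack problem. SIAM Journal on Computing 35(3):713–728

Cygan M, Englert M, Gupta A, Mucha M, Sankowski P (2013) Catch them if you can: How to serve impatient users. In: Proceedings of ITCS

Dantzig GB (1957) Discrete-variable extremum problems. Operations Research 5(2):266–277

Fearnley J, Jurdziński M (2013) Reachability in two-clock timed automata is PSPACE-complete. arXiv:1302.3109

Fernandez de la Vega W, Lueker GS (1981) Bin packing can be solved within 1+ε in linear time. Combinatorica 1(4):349–355

Graczová D, Jacko P (2014) Generalized restless bandits and the knapsack problem for perishable inventories. Operations Research 62(3):696–711

Hochbaum DS, Maass W (1985) Approximation schemes for covering and packing problems in image processing and VLSI. Journal of the ACM 32(1):130–136

Hong Y, Xie Q, Chen Y, Wang W (2023) Restless bandits with average reward: Breaking the uniform global attractor assumption. In: Proceedings of NeurIPS

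Jacko P (2008) Optimal dynamic promotion and the knapsack problem for perishable items. Talk at the INFORMS Revenue Management and Pricing Conference, Montréal

Jacko P (2016) Resource capacity allocation to stochastic dynamic competitors: Knapsack problem for perishable items and index-knapsack heuristic. Annals of Operations Research, DOI 10.1007/s10479-013-1312-9

Jansen K (2009) Parameterized approximation scheme for the multiple knapsack problem. SIAM Journal on Computing 39(4):1392–1412

Papadimitriou CH, Tsitsiklis JN (1999) The complexity of optimal queuing network control. Mathematics of Operations Research 24(2):293–305

Pinedo M (1983) Stochastic scheduling with release dates and due dates. Operations Research 31(3):559–572

Segev D (2022) Near-optimal adaptive policies for serving stochastically departing customers. arXiv:2209.13878

Travers S (2006) The complexity of membership problems for circuits over sets of integers. Theoretical Computer Science 369:211–229

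Weber R, Weiss G (1990) On an index policy for restless bandits. Journal of Applied Probability 27(3):637–648

Whittle P (1988) Restless bandits: Activity allocation in a changing world. Journal of Applied Probability 25A:287–298

Xu Y, Ghuge R, Perez-Salazar S (2024) Sequential selection with expirations. arXiv:2406.15691

## A Proof of Theorem 2

The Bellman recursion has depth $T$, and its states and values have polynomial length. Evaluating it depth first shows membership in PSPACE.

A *subset-sum game* consists of natural numbers $u_j^0,u_j^1$ for $j=1,\dots,2n$ and a target $u$. At move $j$ one of the two numbers is chosen, by the adversary if $j$ is odd and by the player if $j$ is even. The player wins if the chosen numbers sum to $u$. Deciding whether the player has a winning strategy is PSPACE-complete (Fearnley and Jurdziński, 2013, Lemma 2, following Travers, 2006).

*Construction.* Number the periods $1,\dots,N$, where $N=2n+1$. Put $B=10(1+u+\sum_{j,b}u_j^b)$ and $\mu=1/(n2^{n+1})$. Define
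$$r_j=\begin{cases}2B^j+u_j^0+u_j^1,&j<N\text{ odd},\\3B^j,&j\text{ even},\\B+B^2+\dots+B^N+u,&j=N.\end{cases}$$
Create the following items, where $b\in\{0,1\}$.

| Item | Volume | Last period on sale |
|---|---|---|
| choice $(j,b)$, $j<N$ | $B^j+u_j^b$ | $N$ |
| pad $(j,b)$, $j$ even | $2B^j-u_j^b$ | $j$ |
| anchor | $B^N$ | $N$ |
| filler | $r_N-1$ | $N$ |
| key $j$, $j\le N$ | $W-r_j$ | $j$ |

Take an integer $W$ larger than twice the total volume of the non-key items. A full knapsack then contains exactly one key. Let $p=\mu$ for choice items with $j$ odd, and for now let $p=0$ for all other items. Set $q=\beta=1$ and $\alpha=0$, and let each revenue be the volume divided by $1-p$. Expected revenue now equals the expected total volume promoted, counting only items still on sale.

*Full knapsacks.* Consider filling the space $r_j$ beside key $j$ exactly. The filler is too large when $j<N$, and it leaves an unusable gap of 1 when $j=N$. For the other items, $B$ is large enough that equality must hold separately for each power of $B$. Hence an exact filling consists of

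- both choice items $(j,0)$ and $(j,1)$, if $j<N$ is odd;
- one choice item $(j,b)$ and a pad of complementary volume, if $j$ is even;
- the anchor and one choice item from each pair, with numbers summing to $u$, if $j=N$.

Call a policy *orderly* if in every period $j<N$ it uses key $j$ and fills the knapsack. Orderly policies exist. By using key $N$ and the filler at the end, they can guarantee total volume $NW-1$.

Total volume $NW$ requires a key in every period. Each key sells at its first promotion, so the deadlines then force key $j$ into period $j$. It follows that
$$D^{\rm MAX}=NW-1+P^*,$$
where $P^*$ is the largest probability with which an orderly policy fills the last knapsack.

*The game.* At an even move, an orderly policy decides which choice item remains unsold. At an odd move, each of the two items remains independently with probability $\mu$. There are $2^n$ outcomes with exactly one survivor in every odd pair, each of probability $\sigma=(\mu(1-\mu))^n$. On these outcomes, deterministic orderly policies correspond to strategies of the player.

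If the player has a winning strategy, then $P^*\ge2^n\sigma$. Otherwise every deterministic orderly policy fails on at least one of these outcomes. Any other successful outcome has a survivor in every odd pair and two survivors in some pair. This has probability at most $n\mu^2(2\mu)^{n-1}=\mu^n/4\le\sigma/2$. So $P^*\le(2^n-1/2)\sigma$.

Finally, replace each $p=0$ by $\delta>0$ and keep the revenues. By coupling, the optimum changes by at most $\delta|\mathcal I|\sum_iR_i$. A $\delta$ of polynomial length makes this less than $\sigma/4$. The threshold $NW-1+(2^n-1/4)\sigma$ then separates the two cases. □

## B Proof of Lemma 5

Primes denote rounded values in this appendix.

Since $q_i'\le q_i$ and $h_i'\ge h_i$, the rounded coins can be generated from the real ones by adding fictitious customers. Copy the promotions of the given policy. The real stock is then always at least the simulated stock. Rates were rounded down and are nondecreasing in stock, which proves the first claim.

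For the second claim, we modify a policy attaining $\mathrm{OPT}_1$ in three steps.

*Epochs.* Nothing is needed if $\ell=0$. Otherwise $[0,\tau)$ splits into $m/4$ intervals of length $2\ell$. One of them, say $[u,u+2\ell)$, carries at most a fraction $4/m$ of the gain (2).

Execute period $s<u$ of the policy in real period $s'=s+\ell$. Simulate periods $u\le s<u+2\ell$ with private coins. Execute period $s\ge u+2\ell$ in real period $s'=s-\ell$. Executed periods use the real coins of period $s'$, and nothing is promoted before real period $\ell$.

With probability $q_i^\ell$, independently of this run, product $i$ has no ordinary customer before real period $\ell$. Its real stock is then at least its stock in the run, at all corresponding times.

By (3), the minimum of $g_i(\cdot,x)$ over the epoch of $s'$ is at least $q_i^{2\ell}g_i(s'+\ell,x)$. For late periods, $s'+\ell=s$. For early periods, $s'+\ell=s+2\ell\le\tau-1$, and (5) applies. In both cases the minimum is at least $q_i^{2\ell}g_i(s,x)$.

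Since $q_i^{3\ell}\ge\theta^{6/m}$, the gain measured by epoch minima is at least $\theta^{6/m}(1-4/m)\,\mathrm{OPT}_1$.

*Rates.* Rounding the profiles costs at most $\eta g_i$ per promotion of a product in stock. By Lemma 3(i), the total cost is at most $\eta kH$. Rounding the weights retains a fraction $1/(1+\eta)$.

*Probabilities.* We now run the policy on products with rounded coins. Represent a rounded ordinary coin as the logical OR of an original coin and an independent *spurious* coin of probability at most $\eta/H$. If $h_i$ was raised from below $\eta/H$, represent the extra coin in the same way. The components can be sampled conditionally on the observed coins, and the policy is shown only the original components.

In all other cases $h_i'\le(1+\eta)h_i$. Carry out each requested promotion with probability $h_i/h_i'$, and report an extra customer only if this thinning coin and the rounded extra coin both succeed.

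The policy thus sees coins with the original law. With probability at least $1-2\eta$, independently of its run, no spurious coin of product $i$ succeeds. The two stocks of $i$ then agree throughout. So this step retains a fraction $(1-2\eta)/(1+\eta)$ of the gain.

The claim follows because $(1-2\eta)/(1+\eta)^2\ge1-4\eta$. □

## C Proof of Lemma 6

Fix an optimal policy for the rounded instance. Its gain is $O(H)$ by Lemma 3(i). In each truncated class, choose a retained chunk that contributes $O(H/K)$ to this gain.

Run the policy with independent simulated copies in place of the chosen chunk and all later products of its class. Use all other products directly. Ignore requests for the chosen chunk. Serve requests for later products that are in stock from the real members of the chosen chunk that still have full stock. The resulting policy is feasible and uses only retained products.

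Fix a class, with requested weights $z(s)$ and supplied weights $y(s)$. Its profile is bounded and nondecreasing in stock. So the remaining loss is $O(\mathbb E\sum_s(z(s)-y(s)))$.

Put $Z=\sum_sz(s)$. Lemma 3(i) gives $\mathbb EZ\le kH$ and
$$\mathbb EZ^2\le2\,\mathbb E\sum_sz(s)\sum_{t\ge s}z(t)\le2k^2H^2.$$

Let $Y(s)$ be the mass of the pool, so $K\le Y(0)\le K+1/\eta$. A member stays in the pool with probability $q(1-h_i)$ if promoted, and $q$ otherwise. Since $a_ih_i=g_i/H$, the conditional mean of $Y(s+1)$ is $q(Y(s)-y(s)/H)$. Hence
$$q^{-s}Y(s)=Y(0)-\frac1H\sum_{t<s}q^{-t}y(t)+M(s),$$
where $M$ is a martingale with $M(0)=0$.

Departures from the pool are conditionally independent, and each member leaves at most once. Therefore $\mathbb EM(H)^2\le q^{-2H}\sum_ia_i^2=O(K)$, where we used $a_i\le1/\eta$.

Exhaustion in period $s$ implies $Y(s)=O(1)$. In a regular class, mass is proportional to weight, so $Y(s)$ is at most the mass of the request and (7) applies. In a fast class, $Y(s)\le\gamma y(s)\le\gamma\Gamma$.

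Let $\mathcal E$ be the event that the pool is ever exhausted. On $\mathcal E$,
$$K\le O(1)+O(Z/H)+\max_s|M(s)|.$$
The inequalities of Markov and Doob give $\mathbb P(\mathcal E)=O(1/K)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_s(z(s)-y(s))\le\gamma H+\mathbb E[Z\mathbf 1_{\mathcal E}]=O(HK^{-1/2}).$$
Sum over the $O(\log^2K)$ classes. □

## D Proof of Lemma 7

The volume claim follows from the serving rule.

Let $k'\le k$ be the initial stock of the class. For $1\le x\le k'$, let $X_x(s)$ and $Y_x(s)$ be the masses of leader and follower members with stock $x$. Let $z_x(s)$ and $y_x(s)$ be the requested and supplied weights. Define
$$\Delta_x=X_x-Y_x,\qquad e_x=\frac{z_x-y_x}H\ge0,\qquad E_x(s)=\sum_{t<s}q^{-t}e_x(t),$$
and set these quantities to zero for $x=k'+1$. The common profile is bounded, so it suffices to prove $\mathbb E\,E_x(H)=O(\sqrt\gamma)$ for every $x$.

*Dynamics.* A member with stock $x$ moves to $x-1$ with probability $1-q$, increased by $qh_i$ if it is promoted. Since $a_ih_i=g_i/H$, the conditional mean of $\Delta_x(s+1)$ is
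$$q\Delta_x(s)-qe_x(s)+(1-q)\Delta_{x+1}(s)+qe_{x+1}(s).$$
Multiplying by $q^{-s-1}$ and summing gives
$$q^{-s}\Delta_x(s)=F_x(s)-E_x(s),\tag8$$
where
$$F_x(s)=\Delta_x(0)+M_x(s)+E_{x+1}(s)+\sum_{t<s}q^{-t-1}(1-q)\Delta_{x+1}(t)\tag9$$
and $M_x$ is a martingale with $M_x(0)=0$.

Moves of different members are conditionally independent. Each member enters level $x$ at most once and leaves it at most once. Thus
$$\mathbb EM_x(H)^2\le2q^{-2H}\sum_ia_i^2=O(\gamma),$$
where the sum is over both groups. Write $\|\cdot\|$ for the maximum absolute value over $0\le s\le H$. Doob's inequality gives $\mathbb E\|M_x\|=O(\sqrt\gamma)$. Also $|\Delta_x(0)|=O(\gamma)$.

*Shortages.* If the pool at level $x$ is not exhausted in period $s$, then $e_x(s)\le\gamma/H$. If it is exhausted, we claim that
$$e_x(s)\le\Delta_x(s)+\gamma\Gamma.\tag{10}$$
In a regular class, $z_x\le hHX_x$ and $y_x=hHY_x$. So $0<e_x\le h\Delta_x\le\Delta_x$.

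In a fast class, all densities are at most $\Gamma$ and the request is feasible, so $z_x\le\Gamma$. Then $Y_x\le\gamma y_x\le\gamma\Gamma$, and $e_x\le z_x/H\le X_x=\Delta_x+Y_x$. This proves (10).

By (8) and (10), every period of exhaustion satisfies
$$E_x(s+1)=E_x(s)+q^{-s}e_x(s)\le F_x(s)+O(\gamma).$$
After the last such period, or from time 0 if there is none, $E_x$ grows by only $O(\gamma)$. Using (8) once more, on every sample path
$$E_x(H)\le\|F_x\|+O(\gamma),\qquad\|\Delta_x\|\le2\|F_x\|+O(\gamma).\tag{11}$$

*Induction on the stock level.* We have $\sum_{t<s}q^{-t-1}(1-q)=q^{-s}-1=O(1)$. Inserting (11) for level $x+1$ into (9) yields
$$\|F_x\|\le\|M_x\|+O(\gamma+\|F_{x+1}\|),\qquad F_{k'+1}:=0.$$
Downward induction over the at most $k$ levels gives $\mathbb E\|F_x\|=O(\sqrt\gamma)$. By (11), $\mathbb E\,E_x(H)=O(\sqrt\gamma)$. □
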